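# One Channel Is Enough: Small-Step Fisher-Masked SAM Has the Stable Minima of Dense SAM in Rotation-Invariant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse SAM perturbs only the weights of largest Fisher information, yet it often matches Sharpness-Aware Minimization (SAM). We determine which minima it selects in analytic networks that are invariant under rotations of their hidden channels. These include bias-free transformers of any depth with gain-free RMS normalization.

We assume a nondegenerate manifold of minimizers and weight decay (or another source of compactness), and let the step size and radius tend to zero. The perturbation is either normalized after masking (squared loss, batch size one) or unnormalized (any analytic loss, any fixed batch size).

For channel masks of every sparsity, down to a single channel, the implicit objective of Sparse SAM has the same stable minima and barriers, up to rotation, as that of dense SAM with a smaller radius. Started near the manifold and given arbitrarily small weight noise, the algorithm reaches these minima. We also find the exact worst-case factor lost at global minima by masks of density $q$. It is $1$ for channel masks, an explicit Gaussian constant at most $4\ln(\sqrt2/q)$ for weight-level $N{:}M$ masks, and $1/q$ for unstructured masks.

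## 1 Introduction

An over-parameterized network has many minimizers, and SAM [2] is designed to choose flat ones. It evaluates each gradient after an ascent step on all the weights. Mi et al. [1] proposed Sparse SAM (SSAM), which applies this step through a binary mask. Their variant SSAM-F keeps the weights of largest Fisher information. They report accuracy comparable to SAM at 50% sparsity, and on CIFAR often at much higher sparsity.

Their convergence theorem bounds the gradient norm while the radius decays to zero. It holds for every mask, including the empty one, so it cannot tell whether the selection of flat minima survives. This leaves the question:

<p align="center"><i>Can a sparse Fisher mask select the same minima as a full perturbation?</i></p>

There is reason to doubt it. The Fisher mask is biased. We show that it penalizes the sum of the largest Fisher scores, whereas SAM penalizes the sum of all of them, and these penalties generally have different minimizers.

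The difference disappears when the network has a rotation symmetry, as the residual stream of a transformer does. Rotations move Fisher information between channels without changing the predictor. The sparse penalty therefore cannot be at a minimum until the competing channels are tied, and then it is proportional to the dense penalty. The main difficulty is to show that maintaining these ties creates no new traps, although the rotation action can be singular.

In the setting of Section 4, our contributions are as follows.

- For every channel sparsity, the sublevel sets of the sparse and dense objectives have the same connected components up to rotation (Theorem 1).
- The stochastic algorithm follows the subgradient flow of the sparse objective (Theorem 2). With arbitrarily small weight noise, it reaches a stable minimum of dense SAM (Theorem 3).
- We compute the exact worst-case price of channel, $N{:}M$ and unstructured masks (Theorem 4).
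- In wide quadratic networks with generic labels, one perturbed neuron and small noise suffice to approach a globally flattest interpolant. For isotropic data and a start in general position, a factor tending to $1$ with the width is achieved without noise (Theorem 5).

## 2 Related Work

**Sparse perturbations.** Besides Fisher and dynamic masks [1], perturbations have been restricted to normalization layers [3] and to selected layers [4]. We know of no earlier theorem identifying the minima of a Fisher-masked method with those of SAM.

**Implicit sharpness minimization.** Wen, Ma and Li [5] proved that dense SAM with batch size one follows the gradient flow of the Hessian trace along the minimizers. Like them, we use the limit map of Li, Wang and Arora [6]. Theorem 2 extends their result to a discontinuous, state-dependent mask. The unnormalized perturbation comes from [7]. Global convergence of the dense trace flow is known for certain two-layer networks [8] and for matrix sensing [9]. Our proof of Theorem 5(b) adapts the expanding-direction argument of [9].

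**Symmetry and equalization.** The closest idea is due to Mianjy, Arora and Vidal [11]. They used rotations to show that dropout equalizes neuron norms in shallow linear networks, and Lemma 1 follows their argument. Lemma 2 is a qualitative relative of the Schur–Horn continuity results of Chen and Li [12]. The transfer of local minima along open maps is studied in [13], and balance laws for symmetries of SGD in [14]. The rotation invariance of transformers is used for compression in [15]. The reachability argument for Theorem 3 is in the spirit of Ruelle [16].

## 3 Rethinking the Mask in Sparse SAM

### 3.1 Preliminary

Arrange the weights in a matrix $W\in\mathbb R^{p\times d}$ whose columns are the *channels*. Matrices carry the Frobenius norm. The training loss is $L=\frac1n\sum_i\ell_i$, and $L_{\mathcal B}$ is the mean over a batch $\mathcal B$.

Split the channels into groups of size $M$ and fix $1\le N<M$. A *channel mask* is a diagonal $0/1$ matrix $D$ with $N$ ones in each group. Its density is $q=N/M$. Taking $M=d$ and $N=1$ perturbs a single channel. With weight decay $\omega$, the update is
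$$W_{t+1}=W_t-\eta\big(\nabla L_{\mathcal B_t}(W_t+\epsilon_t)+\omega W_t\big).\tag{1}$$
In [1] the perturbation is $\epsilon=\rho\,\nabla L_{\mathcal B}D/\|\nabla L_{\mathcal B}\|$.

Let $\mathcal G=SO(M)^{d/M}$ be the group of rotations within the channel groups. The network is *rotation invariant* if $W$ and $WQ$ compute the same function for every $Q\in\mathcal G$. In that case
$$\nabla\ell_i(WQ)=\nabla\ell_i(W)Q.\tag{2}$$
Section 5 gives examples.

### 3.2 Rethinking the Choice of Channels

**Which channels are perturbed at equilibrium?** Suppose no batch gradient vanishes at $W$, and the masks in use have average $\Lambda$. To first order in $\rho>0$, the mean update direction of [1] is
$$V_\Lambda=\nabla L+\omega W+\rho\,\mathbb E\frac{\nabla^2L_{\mathcal B}[\nabla L_{\mathcal B}\Lambda]}{\|\nabla L_{\mathcal B}\|}.$$
Here $V_{qI}$ is the corresponding direction for dense SAM at radius $q\rho$. Put $\tilde G=\mathbb E[\nabla L_{\mathcal B}^\top\nabla L_{\mathcal B}/\|\nabla L_{\mathcal B}\|]$.

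**Proposition 1.** *For a smooth rotation-invariant network, suppose $V_\Lambda(W)=0$ and every $M\times M$ diagonal block of $\tilde G(W)$ is irreducible. Then $\Lambda=qI$.*

*Proof.* Let $\Omega=e_je_k^\top-e_ke_j^\top$, with $j,k$ in one group. Both $\nabla L$ and $W$ are orthogonal to $W\Omega$. Differentiating (2) gives $\nabla^2L_{\mathcal B}[W\Omega]=\nabla L_{\mathcal B}\Omega$. Hence
$$0=\langle V_\Lambda,W\Omega\rangle=\rho(\Lambda_{kk}-\Lambda_{jj})\tilde G_{jk}.$$
By irreducibility the diagonal of $\Lambda$ is constant on each group, where it sums to $N$. ∎

**Does training reach such an equilibrium?** This depends on the rule. A fresh uniform mask has average $qI$ by construction, while a fixed mask never does. The Fisher rule is deterministic and reacts to the weights, so it requires an analysis of the whole landscape.

## 4 Methodology

### 4.1 Fisher-Masked SAM

We study (1) in two regimes. In both, $\omega=\beta\lambda$ with $\beta\ge0$ fixed, $\kappa=\eta\lambda$, and the mask is refreshed every $T_m\ge1$ steps.

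| | Regime I | Regime II |
|---|---|---|
| Loss | $\ell_i=\frac12(f_i-y_i)^2$, $\min L=0$ | general |
| Batch | one uniform sample | $b$ independent uniform samples, $b$ fixed |
| Perturbation $\epsilon$ | $\rho\,\nabla\ell_iD/\lVert\nabla\ell_iD\rVert$ | $\rho\,\nabla L_{\mathcal B}D$ |
| Score gradient $a_i$ | $\nabla f_i$ (model Fisher) | $\nabla\ell_i$ (empirical Fisher) |
| Strength $\lambda$ | $\rho^2$ | $\rho/b$ |
| Small parameter $u$ | $\rho+\eta+\kappa T_m$ | $\rho+\eta/\rho+\kappa T_m$ |
| Matched dense radius | $\sqrt q\,\rho$ | $q\rho$ |

In Regime I, read $\epsilon$ as $\rho\operatorname{sign}(f_i-y_i)\,a_iD/\|a_iD\|$, with $\operatorname{sign}0=1$, and as $0$ if $a_iD=0$. Neither regime divides by the dense gradient norm as [1] does. For that normalization we prove only Proposition 1.

The *channel Fisher matrix* is $G(W)=\frac1n\sum_ia_i^\top a_i$. Its entry $G_{jj}$ is the total Fisher information of channel $j$. Rotation invariance gives $G(WQ)=Q^\top G(W)Q$.

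**Algorithm 1 (SSAM-F with optional noise $\sigma\ge0$).**

1. Every $T_m$ steps, select the $N$ channels with largest $G_{jj}$ in each group, breaking ties arbitrarily.
2. At each step, apply (1) with the current mask.
3. After each *round* of $\lfloor1/\kappa\rfloor$ steps, add $\sigma\xi$ to the weights, with a fresh $\xi$ uniform in the unit ball.

*Matched dense SAM* uses $D=I$, the radius in the last row of the table, and the same $\eta$, $\omega$ and rounds.

### 4.2 Theoretical Analysis

Define
$$\Phi_D=\tfrac12\big(\operatorname{tr}(DG)+\beta\|W\|^2\big),\qquad \Phi=\max_D\Phi_D,\qquad \bar\Phi=\tfrac12\big(q\operatorname{tr}G+\beta\|W\|^2\big).$$
We will see that $\Phi$ and $\bar\Phi$ are the implicit objectives of SSAM-F and matched dense SAM. In Regime I, $\operatorname{tr}G$ is the Hessian trace at every minimizer of $L$.

Call $W$ *balanced* if the diagonal of $G(W)$ is constant on each group. Then
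$$\Phi\ge\bar\Phi,\quad\text{with equality exactly at balanced points.}\tag{3}$$

**Assumption 1 (Symmetry).** The network is rotation invariant. The $\ell_i$, and in Regime I the $f_i$, are real analytic.

**Assumption 2 (Manifold of minimizers).** The set $\Gamma=\arg\min L$ is a nonempty analytic submanifold, and $\nabla^2L$ is positive definite on its normal spaces.

**Assumption 3 (Compactness).** The sublevel sets of $\bar\Phi$ on $\Gamma$ are compact.

Assumption 2 is the analytic form of the manifold assumption in [5, 6]. In Regime I, Sard's theorem gives it for all fittable label vectors outside a null set of $\mathbb R^n$. Assumption 3 is automatic if $\beta>0$.

All sublevel sets and minimizers below are taken in $\Gamma$. A *$c$-valley* of $\Phi$ is a connected component of $\{\Phi\le c\}$. A *floor* is a $c$-valley on which $\Phi\equiv c$. We use the same terms for $\bar\Phi$.

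Floors are our notion of stable minimum. They consist of local minimizers, and no path leaves them without going uphill. Every global minimizer lies on a floor.

**Theorem 1 (Same landscape).** *Under Assumptions 1–3, for all $1\le N<M$ and all $c$:*

*(a) If $\mathcal C$ is a $c$-valley of $\Phi$, then $\mathcal C\mathcal G$ is a $c$-valley of $\bar\Phi$, and $\min_{\mathcal C}\Phi=\min_{\mathcal C\mathcal G}\bar\Phi$. Every $c$-valley of $\bar\Phi$ arises in this way.*

*(b) $\mathcal C$ is a floor of $\Phi$ if and only if $\mathcal C\mathcal G$ is a floor of $\bar\Phi$. In that case every point of $\mathcal C$ is balanced.*

*(c) Suppose no diagonal block of $G(W)$ is a multiple of the identity. Then $W$ is a local minimizer of $\Phi$ if and only if it is a balanced local minimizer of $\bar\Phi$.*

Since rotations preserve the predictor, corresponding valleys contain exactly the same predictors. In particular, from a given $W$ and at any level $c\ge\Phi(W)$, the same predictors can be reached under both objectives. In this sense sparsity neither adds nor removes a barrier.

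We now turn to the dynamics. Let $P_W$ be the orthogonal projection onto the tangent space of $\Gamma$, and consider
$$\dot X\in-\partial\Phi(X),\qquad \partial\Phi(W)=\operatorname{conv}\{P_W\nabla\Phi_D(W):\Phi_D(W)=\Phi(W)\}.\tag{4}$$
Lemma 3 shows that (4) defines a unique forward flow $\varphi_\tau$ on $\Gamma$. For $W$ near $\Gamma$, let $\Pi(W)$ be the limit of the gradient flow of $L$ started at $W$.

**Theorem 2 (Limiting dynamics).** *Under Assumptions 1–3, for every $c$ there is $\delta_*>0$ with the following property. For all $T,\zeta>0$ and all $W_0$ within $\delta_*$ of $\{\Phi\le c\}$, Algorithm 1 with $\sigma=0$ satisfies*
$$\mathbb P\big(\|W_{\lfloor T/\kappa\rfloor}-\varphi_T(\Pi(W_0))\|>\zeta\big)\le C\sqrt u,$$
*where $C$ is independent of $W_0,\eta,\rho,T_m$.*

**Theorem 3 (Convergence to the minima of dense SAM).** *In the setting of Theorem 2, fix $c$ and $\zeta>0$. Let $W^{(j)}$ be the iterate at the end of round $j$, before noise is added. There is $\sigma_0>0$ such that:*

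*(a) For each $0<\sigma<\sigma_0$ there is $J$ such that, for all $W_0$ as in Theorem 2 and all $j\ge1$,*
$$\limsup_{u\to0}\mathbb P\big(W^{(j)}\text{ is not within }\zeta\text{ of a floor of }\Phi\big)\le2e^{-j/J}.$$

*(b) Let $0\le\sigma<\sigma_0$, and let $W_0$ be sufficiently close to a floor $\mathcal C\subset\{\Phi\le c\}$. Then for each $j$, $\mathbb P(\operatorname{dist}(W^{(j)},\mathcal C)>\zeta)\to0$ as $u\to0$.*

Theorems 2 and 3 also hold for matched dense SAM, with $\bar\Phi$ in place of $\Phi$. Together with Theorem 1, they show that the two algorithms have the same stable sets of predictors. As far as these sets are concerned, **channel sparsity is exactly a change of radius**. We do not claim that the two algorithms choose the same floor from the same start.

### 4.3 Masks with Different Patterns

Two other patterns of density $q$ appear in [1]. A *weight-level $N{:}M$ mask* chooses $N$ entries per group separately in every row. An *unstructured mask* chooses any $qpd$ weights.

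For either pattern, define $\Phi$ using the largest sum of the weight scores $\frac1n\sum_i(a_i)_{rj}^2$ over an admissible mask. The *price* of a pattern is the least constant $\pi$ such that
$$\bar\Phi(\hat W)\le\pi\min_\Gamma\bar\Phi$$
for every global minimizer $\hat W$ of $\Phi$ and every problem, in either regime, satisfying Assumptions 1–3.

**Theorem 4 (Price of a pattern).** *Channel masks have price $1$, and unstructured masks have price $1/q$. Weight-level $N{:}M$ masks have price*
$$\gamma_{N:M}=\frac1N\,\mathbb E\big[\text{sum of the }N\text{ largest of }z_1^2,\dots,z_M^2\big]\le4\ln(\sqrt2/q),$$
*where the $z_j$ are independent standard Gaussians. Without rotation invariance, all three prices equal $1/q$.*

For example, $\gamma_{1:2}=1+2/\pi$. The proofs of all theorems are in the Supplementary Materials.

## 5 Examples and Ablations

**Transformers.** Consider a bias-free transformer with analytic activations such as GELU and the normalization $h/\sqrt{\|h\|^2/d+\varepsilon_0}$, where $\varepsilon_0>0$. Each weight matrix either reads from the residual stream, through $hW_{\rm in}^\top$, or writes to it, through $zW_{\rm out}$.

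Stack all these matrices, including the embeddings, into $W$. Replacing $W$ by $WQ$ rotates every residual vector and preserves everything read from it [15]. So Assumption 1 holds at any depth for squared or cross-entropy loss. A channel mask selects the same residual coordinates in all layers.

**Quadratic networks.** Let $f_i(W)=\frac12\langle A_i,WW^\top\rangle$ with $A_i$ symmetric, so that channels are neurons. This includes factorized matrix sensing. Put $\Sigma=\frac1n\sum_iA_i^2$, so $G=W^\top\Sigma W$. For $d\ge p$, the least Hessian trace of an interpolant is
$$\mathrm{OPT}=\min\{\langle\Sigma,Y\rangle:Y\succeq0,\ \langle A_i,Y\rangle=2y_i\text{ for all }i\}.$$
Recovery guarantees for such flattest interpolants are developed in [10].

**Theorem 5 (Global optimality).** *Consider Regime I with $\beta=0$, $\Sigma\succ0$, $M=d\ge p$ and any $1\le N<d$. For all fittable labels outside a null set:*

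*(a) Every floor of $\Phi$ has Hessian trace $\mathrm{OPT}$. Thus Theorem 3 gives convergence to globally flattest interpolants.*

*(b) If $\Sigma=I$ and every $p$ columns of $X(0)\in\Gamma$ are independent, then the noiseless flow (4) converges. Its limit has Hessian trace at most $\frac{d}{d-p+1}\mathrm{OPT}$.*

**Ablation of the mask rule.** Take $M=d$ and freeze the mask $D$. By Ky Fan's principle, the minimum of $\operatorname{tr}(DG)$ over a rotation orbit is the sum of the $N$ *smallest* eigenvalues of $G$. In a quadratic network with $d-N\ge p$, this sum is zero. With $\beta=0$, every interpolating predictor then has a representation that globally minimizes $\Phi_D$. Refreshing the mask is therefore essential.

## 6 Conclusion

In rotation-invariant networks and in the two small-step regimes studied here, a Fisher mask over channels selects the stable minima of dense SAM at every sparsity. Weight-level masks can lose flatness, by factors that we determined exactly.

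The convergence results are asymptotic and give no polynomial bound on training time. Stability under the dense normalization of [1] remains open, as does removing the noise from Theorem 3(a).

# Supplementary Materials

## Appendix A: Deferred Proofs

We use four known facts.

- **(F1)** A compact subanalytic set is the image of a compact analytic manifold under an analytic map [17, Theorem 0.1]. In particular, each sublevel set of $\Phi$ or $\bar\Phi$ has finitely many components, at positive distance from one another.
- **(F2)** Under Assumption 2, $\Pi$ is defined and $C^2$ near $\Gamma$, and $\Pi'\nabla L=0$. For $W\in\Gamma$, $\Pi(W)=W$ and $\Pi'(W)=P_W$ [5, Section 3], [6].
- **(F3)** An upper semicontinuous differential inclusion with nonempty compact convex values has local absolutely continuous solutions [18, Chapter 2].
- **(F4)** Let $F$ be subanalytic and continuous on its closed domain. Near a critical point $x_0$, there are $C$ and $\vartheta\in(0,1)$ with $|F(x)-F(x_0)|^\vartheta\le C\|v\|$ for all Fréchet subgradients $v$ at $x$ [19, Theorem 3.1].

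### A.1 Proof of Theorem 1

**Lemma 1.** *Let $B$ be a symmetric $M\times M$ matrix with nonconstant diagonal. There are $Q\in SO(M)$ arbitrarily close to $I$ for which the sum of the $N$ largest diagonal entries of $Q^\top BQ$ is strictly smaller than that of $B$.*

*Proof.* Let $x$ be the diagonal and $\bar x$ its mean. A rotation by $\theta$ in the plane $(j,k)$ changes only $x_j$ and $x_k$. It moves the amount
$$(x_j-x_k)\sin^2\theta-B_{jk}\sin2\theta$$
from $x_j$ to $x_k$. For a suitable sign of $\theta$, this is at least $(x_j-x_k)\sin^2\theta$. So if $x_j>x_k$, every small amount $t>0$ can be moved by an angle $O(\sqrt t)$.

At most $M^2$ such transfers, from entries above $\bar x$ to entries below it, change $x$ into $(1-t)x+t\bar x\mathbf 1$. For small $t$ the gaps involved stay bounded below. The sum $s$ of the $N$ largest entries becomes $(1-t)s+tN\bar x$. This is less than $s$, because $x$ is nonconstant and $N<M$. ∎

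By minimizing over the compact group $SO(M)$, we see in particular that every symmetric matrix can be rotated to have constant diagonal.

**Lemma 2.** *Let $B$ be symmetric with constant diagonal, and not a multiple of $I$. If symmetric matrices $B_k$ converge to $B$, there are rotations $Q_k\to I$ such that $Q_k^\top B_kQ_k$ has constant diagonal.*

*Proof.* Subtracting multiples of $I$ and relabeling, assume that the $B_k$ are traceless, $B$ has zero diagonal, and $B_{12}\ne0$. We induct on $M\ge2$.

The form $v^\top Bv$ takes both signs, at $e_1\pm e_2$, and vanishes at $e_M$. It takes both signs in every ball around $e_M$. Otherwise $e_M$ would be a local extremum, so $Be_M=0$. Then $(e_M+v)^\top B(e_M+v)=v^\top Bv$ would take both signs for small $v$, a contradiction.

In each fixed ball around $e_M$, the form of $B_k$ therefore takes both signs for large $k$. The intermediate value theorem gives unit vectors $v_k\to e_M$ with $v_k^\top B_kv_k=0$. Choose rotations $R_k\to I$ with $R_ke_M=v_k$. Then $R_k^\top B_kR_k\to B$, and its last diagonal entry is zero.

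If $M=2$, the other diagonal entry is zero as well. If $M>2$, the leading $(M-1)\times(M-1)$ block is traceless and converges to the leading block of $B$, which still contains $B_{12}$. Apply the induction hypothesis to this block. ∎

**Part (a).** Let $\mathcal C$ be a $c$-valley of $\Phi$. For $W\in\mathcal C$, minimize $\Phi$ over the compact set $\mathcal C\cap W\mathcal G$. The minimizer is balanced. Otherwise Lemma 1 would give arbitrarily close points of the orbit with smaller value, and these lie in $\mathcal C$ by (F1).

So every orbit meeting $\mathcal C$ meets it at a balanced point. Since $\bar\Phi$ is invariant, (3) gives the equality of the two minima.

The set $\mathcal C\mathcal G$ is compact, connected and contained in $\{\bar\Phi\le c\}$. It remains to show that it is relatively open there. By invariance, it suffices to take a balanced $W\in\mathcal C$ and a sequence $W_k\to W$ in $\{\bar\Phi\le c\}$, and to show that $W_k\in\mathcal C\mathcal G$ eventually.

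Let $\mathcal H\subset\mathcal G$ consist of the rotations acting only on those groups whose block of $G(W)$ is a multiple of the identity. The set $W\mathcal H$ is connected and consists of balanced points. Hence $\Phi=\Phi(W)$ on it, and $W\mathcal H\subset\mathcal C$.

Balance $W_k$ using arbitrary balancing rotations in those groups and Lemma 2 in all other groups. This gives $Q_k\in\mathcal G$ with
$$\Phi(W_kQ_k)=\bar\Phi(W_k)\le c,\qquad \operatorname{dist}(W_kQ_k,W\mathcal H)\to0.$$
By (F1), $W_kQ_k\in\mathcal C$ for large $k$. Thus $\mathcal C\mathcal G$ is a $c$-valley of $\bar\Phi$.

Conversely, a $c$-valley of $\bar\Phi$ is invariant under the connected group $\mathcal G$, so it contains a balanced point. That point lies in a $c$-valley $\mathcal C$ of $\Phi$, and the given valley must equal $\mathcal C\mathcal G$.

**Part (b).** A $c$-valley is a floor exactly when its minimum is $c$, so the equivalence follows from (a). On a floor $\Phi=\bar\Phi=c$, and (3) gives balance.

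**Part (c).** By (3), a balanced local minimizer of $\bar\Phi$ is a local minimizer of $\Phi$. Conversely, a local minimizer $W$ of $\Phi$ is balanced by Lemma 1. Suppose $W_k\to W$ with $\bar\Phi(W_k)<\bar\Phi(W)$. Lemma 2 gives balanced points $W_kQ_k\to W$ with $\Phi(W_kQ_k)<\Phi(W)$, a contradiction. ∎

### A.2 Proof of Theorem 2

Sections A.2 and A.3 apply to any finite family of masks. The statements for matched dense SAM follow by taking the single mask $I$, replacing $(\lambda,\beta)$ by $(q\lambda,\beta/q)$, and rescaling time by $q$.

Call $W\in\Gamma$ *critical* if $0\in\partial\Phi(W)$.

**Lemma 3.** *(i) For $Z,X$ in a compact subset of $\Gamma$, every mask $D$ and every $V\in\partial\Phi(X)$,*
$$\langle P_Z\nabla\Phi_D(Z)-V,\,Z-X\rangle\ge-\big(\Phi(Z)-\Phi_D(Z)\big)-C\|Z-X\|^2.$$
*(ii) Inclusion (4) has a unique global forward solution, which depends continuously on its start. It satisfies $\frac{d}{d\tau}\Phi(X)=-\|\dot X\|^2$ almost everywhere.*

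*(iii) There are finitely many critical values below any level.*

*Proof.* (i) The normal component of $X-Z$ at either point is $O(\|X-Z\|^2)$. Taylor expansion therefore gives
$$\Phi(X)\ge\Phi_D(Z)+\langle P_Z\nabla\Phi_D(Z),X-Z\rangle-C\|X-Z\|^2,$$
$$\Phi(Z)\ge\Phi(X)+\langle V,Z-X\rangle-C\|X-Z\|^2.\tag{5}$$
Add the two inequalities.

(ii) Local existence is (F3) in a chart. Along a Lipschitz curve in $\Gamma$, the function $\Phi-\Phi_D$ is nonnegative, so its derivative vanishes at almost every time at which it is zero. Hence, almost everywhere,
$$\tfrac{d}{d\tau}\Phi(X)=\langle V,\dot X\rangle\quad\text{for all }V\in\partial\Phi(X).\tag{6}$$
Taking $V=-\dot X$ gives the energy identity. Solutions then stay in a compact sublevel set and are global. Part (i) for maximizing masks, with Gronwall's inequality, gives uniqueness and continuity.

(iii) The critical points in a sublevel set form a compact subanalytic set. Indeed, they are the projection of the compact semianalytic set of pairs consisting of a point and convex weights witnessing criticality. By (6) with $V=0$, $\Phi$ is constant along smooth curves in this set. Now apply (F1). ∎

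Let $K=\{\Phi\le c+1\}$. We work in a small compact neighborhood of $K$ on which $\Pi$ and $h=\frac12\operatorname{dist}(\cdot,\Gamma)^2$ are $C^2$. We may assume that $u$ is small, and we note that $\eta,\lambda,\kappa\le u$. Write
$$\delta=\operatorname{dist}(W,\Gamma),\qquad \nu=\nabla h(W),\qquad Z=\Pi(W).$$
Then $\|\nu\|=\delta$ and $\|W-Z\|\le C\delta$. Let $g$ denote the bracket in (1), with mask $D$.

**Lemma 4.** *There is $\alpha>0$ such that, with expectations over the batch,*
$$\|g\|\le C,\qquad\eta^2\|g\|^2\le C(\eta^2\delta^2+\kappa u),\tag{7}$$
$$\langle\nu,\mathbb Eg\rangle\ge\alpha\delta^2-C\lambda u,\tag{8}$$
$$\|\Pi'(W)\mathbb Eg-\lambda P_Z\nabla\Phi_D(Z)\|\le C(\sqrt\lambda\,\delta+\lambda u).\tag{9}$$

*Proof.* By Assumption 2, $\langle\nu,\nabla L\rangle\ge2\alpha\delta^2$ for some $\alpha>0$. By (F2), $\Pi'\nabla L=0$ and $\Pi'(W)\nabla\Phi_D(W)=P_Z\nabla\Phi_D(Z)+O(\delta)$.

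*Regime I.* Put $r_i=f_i-y_i=O(\delta)$. Then $r_i(W+\epsilon)=r_i+m_i$, where
$$m_i=\rho\operatorname{sign}(r_i)\|a_iD\|+O(\rho^2).$$
Multiplying by $a_i(W+\epsilon)=a_i+\nabla^2f_i[\epsilon]+O(\rho^2)$ gives
$$\nabla\ell_i(W+\epsilon)=(r_i+m_i)a_i+\rho^2\nabla^2f_i[a_iD]+O(\rho\delta+\rho^3).$$
Thus $\|g\|\le C(\delta+\rho)$, which implies (7). Since $\nabla^2f_i[a_iD]=\frac12\nabla\|a_iD\|^2$,
$$\mathbb Eg=\nabla L+\frac1n\sum_im_ia_i+\lambda\nabla\Phi_D+O(\rho\delta+\rho^3).$$
We have $\langle\nu,a_i\rangle=r_i+O(\delta^2)$, so $m_i\langle\nu,a_i\rangle\ge-C(\rho\delta^2+\rho^2\delta)$. Young's inequality gives (8). On $\Gamma$ the matrix $a_i$ is normal to $\Gamma$, so $\Pi'(W)a_i(W)=O(\delta)$. This gives (9).

*Regime II.* Here $\|g\|\le C$ and $\eta^2\le b\kappa u$, so (7) holds. Also
$$\nabla L_{\mathcal B}(W+\epsilon)=\nabla L_{\mathcal B}+\tfrac\rho2\nabla\|\nabla L_{\mathcal B}D\|^2+O(\rho^2),$$
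$$\mathbb E\|\nabla L_{\mathcal B}D\|^2=\tfrac1b\operatorname{tr}(DG)+\big(1-\tfrac1b\big)\|\nabla L\,D\|^2.$$
The last term has gradient $O(\delta)$. So $\mathbb Eg=\nabla L+\lambda\nabla\Phi_D+O(\rho\delta+\rho^2)$, which gives (8) and (9). ∎

Put $t_*=\lfloor T/\kappa\rfloor$, $X(\tau)=\varphi_\tau(Z_0)$ and $E_t=\|Z_t-X(t\kappa)\|^2$. Stop at the first time $\theta$ at which $\delta_t>2\delta_*$ or $E_t>\zeta^2/4$.

Choose $\delta_*$ small and assume, without loss of generality, that $\zeta$ is small. Then $Z_0\in K$, the curve $X$ stays in $K$, and the iterates up to time $\theta$ stay in our neighborhood. Write $\mathbf 1_t=\mathbf 1\{t<\theta\}$, and let $\mathbb E_t$ denote conditional expectation at step $t$.

**Normal motion.** By (7) and (8), for $t<\theta$,
$$\mathbb E_th(W_{t+1})\le(1-\alpha\eta)h(W_t)+C\kappa u.$$
Consequently
$$\mathbb E[\delta_t^2\mathbf 1_t]\le e^{-\alpha\eta t}\delta_*^2+C\lambda u.\tag{10}$$
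Summing over $t<t_*$ gives
$$\sum_t\mathbb E[(\eta^2\delta_t^2+\kappa u)\mathbf 1_t]=O(u),\qquad \sum_t\eta\sqrt\lambda\,\mathbb E[\delta_t\mathbf 1_t]=O(\sqrt u).\tag{11}$$
The increments of $h$ are $O(\eta\delta_t+\eta^2\|g\|^2)$. By (7) and (11), the martingale part of the stopped process $h(W_t)$ has total variance $O(u)$. Its accumulated upward drift is also $O(u)$. By Doob's inequality, stopping through $\delta_t>2\delta_*$ by time $t_*$ has probability $O(u)$.

**Stale masks.** By Taylor expansion, (7) and (9), for $t<\theta$,
$$\mathbb E_t[Z_{t+1}-Z_t]=-\kappa P_{Z_t}\nabla\Phi_{D_t}(Z_t)+O(\eta\sqrt\lambda\,\delta_t+\eta^2\delta_t^2+\kappa u),\tag{12}$$
$$\mathbb E_t\|Z_{t+1}-Z_t\|^2\le C(\eta^2\delta_t^2+\kappa u).\tag{13}$$
Let $\Delta_t=\Phi(Z_t)-\Phi_{D_t}(Z_t)$. For $t\ge T_m$, the mask was optimal at $W_v$ for some $v\in(t-T_m,t]$. Hence $\Delta_t\le C(\delta_v+\|Z_t-Z_v\|)$.

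Split $Z_t-Z_v$ into drift and martingale parts. By (11)–(13),
$$\mathbb E[\|Z_t-Z_v\|\mathbf 1_t]\le C(\kappa T_m+\sqrt u).$$
Bound $\delta_v$ by (10). The first $T_m$ steps contribute $O(\kappa T_m)$ to the next sum, whatever mask they use. We obtain
$$\kappa\sum_{t<t_*}\mathbb E[\Delta_t\mathbf 1_t]=O(\sqrt u).\tag{14}$$

**Tangential motion.** Apply Lemma 3(i) to $Z_t$ and $X(\tau)$, and integrate over $t\kappa\le\tau\le(t+1)\kappa$. With (12) and (13), this gives, for $t<\theta$,
$$\mathbb E_tE_{t+1}\le(1+C\kappa)E_t+C(\kappa\Delta_t+\eta\sqrt\lambda\,\delta_t+\eta^2\delta_t^2+\kappa u).$$
By (11), (14) and the discrete Gronwall inequality, $\mathbb EE_{t_*\wedge\theta}=O(\sqrt u)$. So stopping through $E_t>\zeta^2/4$ by time $t_*$ has probability $O(\sqrt u)$.

Finally, (10) gives $\mathbb E[\|W_{t_*}-Z_{t_*}\|^2\mathbf 1_{t_*}]=O(u)$, and $\|X(T)-X(t_*\kappa)\|=O(\kappa)$. Markov's inequality completes the proof. ∎

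### A.3 Proof of Theorem 3

Consider the Markov chain driven by the same noise as the algorithm:
$$X_1=\varphi_1(\Pi(W_0)),\qquad X_{j+1}=\varphi_1(\Pi(X_j+\sigma\xi_j)).$$

**Absorbing sets.** Let $a$ be a noncritical value and $\mathcal A$ an $a$-valley. By the energy identity, $\varphi_1$ maps the compact set $\mathcal A$ into $\mathcal A^\circ=\mathcal A\cap\{\Phi<a\}$, which is open in $\Gamma$. By continuity, for small $\sigma$ every transition from $\mathcal A$ lands in $\mathcal A^\circ$.

Fix a noncritical $c'>c+1$. For small $\sigma$, the chain stays in $K'=\{\Phi\le c'\}$. The flow is constant on floors, so their levels are critical values. By Lemma 3(iii) and (F1), $K'$ contains finitely many floors.

Let $\mathcal C$ be one of them, at level $c_0$. As $a\downarrow c_0$, the $a$-valleys containing $\mathcal C$ decrease to $\mathcal C$, because a nested intersection of compact connected sets is connected. Choose a noncritical $a>c_0$ whose valley $\mathcal A_{\mathcal C}$ lies within $\zeta/2$ of $\mathcal C$.

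Take $\sigma_0$ small enough that $K'$ and every $\mathcal A_{\mathcal C}^\circ$ are absorbing. Also take it smaller than half the radius given by Theorem 2 at level $c'$. Put $\mathcal O=\bigcup_{\mathcal C}\mathcal A_{\mathcal C}^\circ$.

**Reachability.** Let $0<\sigma<\sigma_0$ and $X\in K'$. Let $\mathcal R$ be the closure of the set reachable from $X$ by finitely many transitions with $\|\xi_j\|<1$. It is compact and, by continuity, closed under these transitions. Let $\mathcal R_0$ be the set where $\Phi$ attains its minimum $c_1$ on $\mathcal R$.

Suppose $W'\in\{\Phi\le c_1\}$ is at distance less than $\sigma$ from $\mathcal R_0$. Since $\Pi(W')=W'$, we have $\varphi_1(W')\in\mathcal R$, and so $\Phi(\varphi_1(W'))\ge c_1$. The energy identity forces $W'=\varphi_1(W')\in\mathcal R_0$.

Thus $\mathcal R_0$ is open and closed in $\{\Phi\le c_1\}$, so it is a union of floors. In particular, $\mathcal R$ meets the open set $\mathcal O$. Some finite noise sequence therefore leads from $X$ into $\mathcal O$, and so do all nearby sequences from all nearby starts.

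By compactness of $K'$, there are $J_0$ and $p_0>0$ such that, from any start in $K'$, the chain enters $\mathcal O$ within $J_0$ transitions with probability at least $p_0$. Since $\mathcal O$ is absorbing,
$$\mathbb P(X_j\notin\mathcal O)\le(1-p_0)^{\lfloor(j-1)/J_0\rfloor}\le2e^{-j/J}$$
for a suitable $J$.

**Return to the algorithm.** Apply Theorem 2 conditionally in each round. By induction and uniform continuity of $\varphi_1\circ\Pi$ near $K'$, we get $W^{(j)}-X_j\to0$ in probability for each fixed $j$. This proves (a).

For (b), take $W_0$ close enough to $\mathcal C$ that Theorem 2 applies and $\Pi(W_0)\in\mathcal A_{\mathcal C}^\circ$. The chain then never leaves that set. ∎

### A.4 Proof of Theorem 4

**Upper bounds.** Every pattern satisfies $\bar\Phi\le\Phi\le\bar\Phi/q$, so its price is at most $1/q$. The price of channel masks is $1$ by Theorem 1.

Write $\gamma=\gamma_{N:M}>1$. For a row vector $v$, let $R(v)$ be the sum over groups of the $N$ largest values $v_j^2$. The length and direction of a Gaussian vector are independent. Hence $\mathbb ER(vQ)=q\gamma\|v\|^2$ for Haar-distributed $Q\in\mathcal G$, and also for Haar-distributed $Q\in O(d)$.

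A maximum of sums is at most the sum of the maxima. Applying this to the rows of the $a_i$ gives $\mathbb E\Phi(WQ)\le\gamma\bar\Phi(W)$ for weight-level masks. Therefore
$$\bar\Phi(\hat W)\le\min\Phi\le\gamma\min\bar\Phi.$$
Jensen's inequality gives $e^{\gamma/4}\le\frac1N\sum_j\mathbb Ee^{z_j^2/4}=\sqrt2/q$.

**Lower bounds.** Take $W_1,W_2$ of full column rank and different norms. In Regime II with $\beta=0$ and $n=2$, set
$$\psi(W)=\prod_{k=1}^2\|WW^\top-W_kW_k^\top\|^2,\qquad \ell_{1,2}=\psi\pm\tfrac12\|W\|^2.$$
Then $L=\psi$ and $\Gamma=W_1O(d)\cup W_2O(d)$. At a matrix of full column rank, the kernel of $U\mapsto WU^\top+UW^\top$ is $\{W\Omega:\Omega^\top=-\Omega\}$, the tangent space of the orbit. So Assumptions 1–3 hold. On $\Gamma$, the score of weight $(r,j)$ is $W_{rj}^2$.

Choose $\|W_1\|=1$. Let all entries of $W_2$ have the same magnitude, with $\|W_2\|^2=s>1$. Then $2\Phi(W_2)=qs$. If $2\Phi>qs$ on the whole orbit of $W_1$, the price is at least $s$.

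- For unstructured masks, take $p$ to be a large multiple of $M$ and support $W_1$ on $qp$ rows. Then $2\Phi=1$ on its orbit, so every $s\in(1,1/q)$ works.
- For weight-level masks, give $W_1$ the rows $v_r/\sqrt p$, with $v_r$ independent and uniform on the unit sphere. The functions $Q\mapsto R(v_rQ)$ are uniformly Lipschitz on the compact group $O(d)$. By the law of large numbers, $2\Phi(W_1Q)\to q\gamma$ uniformly in $Q$ as $p\to\infty$. So every $s\in(1,\gamma)$ works.

Without invariance, use $\psi=\|W-W_1\|^2\|W-W_2\|^2$, with $W_1$ of unit norm supported on one admissible mask. No rank condition is needed. Then $2\Phi(W_1)=1$, and every $s\in(1,1/q)$ works for all three patterns. ∎

### A.5 Proof of Theorem 5

For a set $\mathcal J$ of columns, let $\mathcal N_{\mathcal J}$ be the manifold of matrices whose columns in $\mathcal J$ have equal nonzero norms. Set $\mathcal N_\emptyset=\mathbb R^{p\times d}$.

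By Sard's theorem, almost every $y$ is a regular value of $(f_i)_i$ restricted to every $\mathcal N_{\mathcal J}$. Fix such a fittable $y$. The case $\mathcal J=\emptyset$ gives Assumption 2, and $\Sigma\succ0$ gives Assumption 3. Let $Y_*$ attain $\mathrm{OPT}$.

**Part (a).** Since $d\ge p$, any $W\in\Gamma$ can be written as $[Y^{1/2},0]\,O$ with $Y=WW^\top$ and $O\in O(d)$. Replace $Y$ by $(1-\tau)Y+\tau Y_*$ for $0\le\tau\le1$. This gives a path in $\Gamma$ along which $\bar\Phi$ is nonincreasing and which ends at a global minimizer. So every floor of $\bar\Phi$ is globally optimal. Now apply Theorem 1(b).

**Part (b).** Here $\nabla\Phi_D(X)=XD$, and the normal space of $\Gamma$ is spanned by the independent matrices $A_iX$. The flow therefore reads
$$\dot X=S(\tau)X-X\Lambda(\tau),\qquad S(\tau)=\sum_i\mu_i(\tau)A_i.\tag{15}$$
The matrix $\Lambda(\tau)$ is a convex combination of maximizing masks, and $\Lambda$ and $\mu$ can be chosen bounded and measurable.

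*Convergence.* The trajectory is bounded and $\int\|\dot X\|^2<\infty$, so it has a critical accumulation point $X_\infty$. By (5), the elements of $\partial\Phi$ are Fréchet subgradients of $\Phi$ extended by $+\infty$ off $\Gamma$. While $X$ is near $X_\infty$, (F4) and the energy identity give
$$\|\dot X\|\le-C\tfrac{d}{d\tau}\big(\Phi(X)-\Phi(X_\infty)\big)^{1-\vartheta}.$$
Hence the trajectory eventually stays near $X_\infty$, has finite length, and converges to it. Criticality gives $S_\infty X_\infty=X_\infty\Lambda_\infty$, with $S_\infty$ and $\Lambda_\infty$ of the form in (15).

*Convergence of the multiplier.* Let $\mathcal J$ be the set of columns of $X_\infty$ whose norm equals the $N$-th largest column norm. For large $\tau$, every maximizing mask at $X(\tau)$ is also maximizing at $X_\infty$. So $\Lambda(\tau)-\Lambda_\infty$ is traceless and supported on $\mathcal J$.

If that norm is positive, $X_\infty(\Lambda(\tau)-\Lambda_\infty)$ is normal to $\mathcal N_{\mathcal J}$. If it is zero, this matrix vanishes and we use $\mathcal N_\emptyset$ instead. By (15),
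$$(S(\tau)-S_\infty)X_\infty-X_\infty(\Lambda(\tau)-\Lambda_\infty)=\dot X+o(1).$$
Project this onto the tangent space of the chosen manifold at $X_\infty$. The projections of the $A_iX_\infty$ are independent, by the choice of $y$. Thus $\|S(\tau)-S_\infty\|\le C\|\dot X\|+o(1)$, and $\int_k^{k+1}\|S-S_\infty\|\to0$.

*A lower bound on growth.* Let $\dot\Psi=S\Psi$ with $\Psi(0)=I$, and let $s_*$ be the largest eigenvalue of $S_\infty$. The maps $\Psi(k+1)\Psi(k)^{-1}$ converge to $e^{S_\infty}$.

Decompose vectors along the top eigenspace of $S_\infty$ and its orthogonal complement. For large $k$, these maps preserve the cone $\|x^\perp\|\le\|x^\parallel\|$ and multiply $\|x^\parallel\|$ there by at least $e^{s_*}-o(1)$. Since $\Psi$ is invertible,
$$\|\Psi(k)\|\ge e^{(s_*-o(1))k}.$$

*An upper bound on growth.* Put $I_j(\tau)=\int_0^\tau\Lambda_{jj}\ge0$. By (15), the columns of $X$ satisfy
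$$\Psi(\tau)x_j(0)=e^{I_j(\tau)}x_j(\tau).$$
Since $\sum_jI_j(\tau)=N\tau$, the $p$ smallest of these integrals are at most $N\tau/(d-p+1)$. The corresponding initial columns form one of finitely many bases of $\mathbb R^p$, and $X$ is bounded. Hence $\|\Psi(\tau)\|\le Ce^{N\tau/(d-p+1)}$. Comparing the two bounds gives $s_*\le N/(d-p+1)$.

*Duality.* The matrices $X_\infty X_\infty^\top$ and $Y_*$ satisfy the same linear constraints, and $S_\infty$ is a combination of the $A_i$. Therefore
$$\frac Nd\|X_\infty\|^2\le\langle X_\infty\Lambda_\infty,X_\infty\rangle=\langle S_\infty,X_\infty X_\infty^\top\rangle=\langle S_\infty,Y_*\rangle\le\frac{N}{d-p+1}\,\mathrm{OPT}.$$
The Hessian trace at $X_\infty$ is $\|X_\infty\|^2$, which proves the claim. ∎
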